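\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{Which motions of a system with backlash\\ are limits of soft impacts?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare two notions of solution for control systems with backlash: the usual solutions with inelastic shocks, and the backlash solutions of de Pinho, Ferreira and Smirnov, which are limits of motions with a stiff reaction force. The systems are autonomous and affine in the control and the normal velocity. They have one unilateral constraint, a compact convex control set and a fixed initial state. We prove that a process is a backlash solution if, at its contacts, zero is never an endpoint of the interval of available normal accelerations. If the control enters the normal acceleration at every contact state and zero is interior to the control set, then the two notions coincide for all but countably many dilations of this set. In general they differ. We construct a polynomial system, started at rest on the constraint, with a state that the rigid model reaches but the soft models cannot approach, for any stiffness and any sufficiently large control set. In a second, smooth system the control enters the normal acceleration directly, and yet a smooth motion without shocks is not a backlash solution.
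\end{abstract}

\section{Introduction}

A mechanism with backlash moves freely inside a gap and suffers a shock when the gap closes. For inelastic shocks the motion is described informally by
$$
\ddot x=f(x,y,\dot x,\dot y,u),\quad \ddot y=g(x,y,\dot x,\dot y,u)-N,\quad y\le 0,\quad u\in U,
$$
where the reaction $N\ge0$ acts only when $y=0$ and annihilates the normal velocity. The rigorous theory goes back to Moreau \cite{Mor}, Schatzman \cite{Sch} and Monteiro Marques \cite{MM}. As in \cite{PFS}, we call its solutions \emph{MSMM solutions}. They need not be unique, even for smooth forces \cite{Bressan,Ballard}. Ballard \cite{Ballard} proved uniqueness for analytic data, but this does not cover measurable controls.

De Pinho, Ferreira and Smirnov \cite{PFS} replace $N$ by the force $\gamma y_+\dot y_+$ and let $\gamma\to\infty$, allowing the control to depend on $\gamma$. They call the limits \emph{backlash solutions} and study time-optimal problems in this class. Every backlash solution is an MSMM solution. On the converse, they observe that for a prescribed force with several solutions one can choose a sequence of stiffnesses that retains only one of them. This leaves two questions. Are the other solutions recovered along other sequences? Is anything lost when a control is available to steer the approximations? The answers decide whether the rigid and the stiff models have the same minimal time.

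In this paper we ask which MSMM processes are backlash solutions. We work with the class of systems of \cite{PFS}, a constant compact convex set $U$ and a fixed initial state. The decisive object is the interval of normal accelerations that the control can produce at a contact. If zero is never an endpoint of this interval along a process, then the process is a backlash solution for every sequence of stiffnesses (Theorem~\ref{t1}). Nothing is assumed about the number of shocks or the structure of the contact set. If the control enters $g$ at every contact state and $0\in{\rm int}\,U$, then the two classes coincide for the control sets $\lambda U$, with at most countably many exceptional $\lambda$ (Theorem~\ref{t2}).

Two examples show the limits of these results. In the first (Theorem~\ref{t3}) the data are polynomial, the control acts on $g$ only through other coordinates, and the motion starts at rest on the constraint. The condition on the interval fails, in the sense made precise below, only at the initial instant. Nevertheless, for every large $U$, a certain state is reached by an MSMM solution and by no backlash solution. Thus analyticity does not reconcile the two models once controls are present. In the second example (Theorem~\ref{t4}) the data are $C^\infty$ and the control enters $g$ directly. It shows that exceptional values of $\lambda$ do occur.

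The convergence theorems for penalty and time-stepping methods \cite{Sch,MM,PS,BL} go in the opposite direction: they show that limits are solutions. The closest earlier work on the converse that we know of is that of Buttazzo and Percivale \cite{BP}. It concerns elastic shocks without controls and allows the data of the approximating problems to vary. Theorem~\ref{t1} is a density statement like the Filippov--Wa\.zewski theorem \cite{AC}. Such statements usually rest on a Gronwall-type stability estimate, which is available for first order sweeping processes (see, e.g., \cite{JNV}) and is false here. We use instead a small margin in the control, an idea familiar from problems with state constraints \cite{Soner}. Our examples borrow the accumulating shocks of \cite{Bressan,Ballard}. They also borrow, from Pli\'s's counterexample to relaxation (see \cite{AC}), a variable that records deviations and amplifies them through a square root. To our knowledge, they are the first MSMM solutions shown not to be backlash solutions for any sequence of stiffnesses.

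\vspace{5mm}

We write $a_\pm=\max\{\pm a,0\}$, and $|E|$ for the Lebesgue measure of a set $E$. The letter $C$ denotes constants that may change from line to line. Functions of bounded variation are taken right-continuous.

\section{Definition of solution}

Put $\xi=(x,v)\in R^n\times R^n$ and $z=(\xi,y,w)$. We consider the system
\begin{eqnarray}
&& \dot x=v,\quad \dot v=f(z,u),\quad \dot y=w,\quad dw=g(z,u)\,dt-d\nu,\label{s1}\\
&& y\le0,\quad d\nu\ge0,\quad y\,d\nu=0,\quad y(t)=0\Longrightarrow w(t)=0.\label{s2}
\end{eqnarray}
Controls are measurable functions with values in a compact convex set $U\subset R^m$. As in \cite{PFS},
$$
f=f_1+f_2w+f_3u,\qquad g=g_1+g_2w+g_3u,
$$
where $f_i$, $g_i$ are $C^1$ functions of $(\xi,y)$, and $|f|+|g|\le C(1+|z|)$ for $u\in U$. The initial state $z_0$ is fixed, with either $y_0<0$ or $y_0=w_0=0$.

An \emph{MSMM process} on $[0,T]$ is a pair $(z,u)$ satisfying \eqref{s1}--\eqref{s2}, with $(\xi,y)$ Lipschitz and $w$ of bounded variation. The instants with $y(t)=0$ are its \emph{contact instants}. The approximating system $(P_\gamma)$, $\gamma>0$, is
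$$
\dot x=v,\quad \dot v=f(z,u),\quad \dot y=w,\quad \dot w=g(z,u)-\gamma y_+w_+,\quad z(0)=z_0 .
$$

For both systems and $s<t$ we have
\begin{equation}\label{A}
w_\pm(t)\le w_\pm(s)+\int_s^t g_\pm\,dr .
\end{equation}
For $(P_\gamma)$ this follows by differentiation. For an MSMM process with $w(t)\ne0$, the motion has been free since the last contact instant, where $w=0$, or since $s$. For $(P_\gamma)$ we also have
\begin{equation}\label{B}
\frac{d}{dt}\Big(w_++\frac\gamma2y_+^2\Big)\le g_+ .
\end{equation}
By \eqref{A} and the Gronwall inequality, $z$ is bounded on $[0,T]$, uniformly in $u$ and $\gamma$. Hence so are the total reaction and the variation of $w$.

We say that $(z_k,u_k)$ \emph{converges} to $(z,u)$ if $(\xi_k,y_k)\to(\xi,y)$ uniformly and $u_k\to u$ weakly* in $L_\infty$. Because of the bound on the variation, $w_k$ then converges weakly* in $BV$, as required in \cite{PFS}.

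\begin{definition}[\cite{PFS}]
A \emph{backlash solution} is a limit of processes of $(P_{\gamma_k})$ with $\gamma_k\to\infty$.
\end{definition}

For the approximating systems the next lemma is Theorem 1 of \cite{PFS}. We include a proof, since we also need it for MSMM processes.

\begin{lemma}\label{l1}
Let $(z_k,u_k)$ be MSMM processes, or processes of $(P_{\gamma_k})$ with $\gamma_k\to\infty$, on $[0,T]$. Then a subsequence converges to an MSMM process $(z,u)$, and $w_k(t)\to w(t)$ whenever $y(t)<0$.
\end{lemma}

\begin{proof}
The Arzel\`a--Ascoli and Helly theorems give a convergent subsequence. Since $f$ and $g$ are affine in $(w,u)$, the limit satisfies \eqref{s1} with $d\nu\ge0$. We have $y\le0$, by \eqref{B} in the second case. On a compact subinterval of $\{y<0\}$ the reactions vanish for large $k$. Hence $y\,d\nu=0$, and $w_k\to w$ uniformly there.

At a contact instant $t<T$ we have $w(t-0)\ge0\ge w(t+0)$, where $w(0-0)=w_0$. Inequality \eqref{A} gives in the limit $w_-(t+0)\le w_-(t-0)=0$, so $w(t+0)=0$. If $y(T)=0$, then $w(T-0)\ge0$ and we set $w(T)=0$.
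\end{proof}

In particular, every control generates at least one MSMM solution.

We shall also use the distance
$$
d\big((z,u),(z',u')\big)=\max_{[0,T]}|(\xi,y)-(\xi',y')|+\|u-u'\|_{L_1}.
$$
An MSMM process is \emph{approximable} if its distance to the set of processes of $(P_\gamma)$ tends to zero as $\gamma\to\infty$. Such a process is a backlash solution for every sequence $\gamma_k\to\infty$, with strongly convergent controls. The approximable processes form a closed set with respect to $d$.

\section{Main assumption}

The normal accelerations available at a contact state $(\xi,0,0)$ form the compact interval
$$
G(\xi)=\{g(\xi,0,0,u):u\in U\}.
$$

\begin{definition}
A contact instant $t_0<T$ of an MSMM process is \emph{definite} if, for some $c>0$, either $g(z(t),u(t))\ge c$ a.e.\ on $(t_0,t_0+c)$, or $g(z(t),u(t))\le-c$ a.e.\ on $(t_0,t_0+c)$. It is \emph{critical} if it is not definite and $0$ is an endpoint of $G(\xi(t_0))$. A process is \emph{definite} if all its contact instants in $[0,T)$ are definite.
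\end{definition}

Our main assumption is the absence of critical instants. If $0\notin G(\xi(t_0))$, then $t_0$ is definite, because $z$ is right-continuous. So the assumption means that each contact instant $t_0<T$ is definite or satisfies $0\in{\rm int}\,G(\xi(t_0))$.

\begin{example}
For the point body $\ddot y=u-N$, $|u|\le1$, we have $G=[-1,1]$. No process has critical instants.
\end{example}

\begin{example}\label{piston}
For the piston and cylinder of \cite{PFS}, $g=a(x-y)+c(v-w)-bw+u$ and $|u|\le1$. A contact instant can be critical only if $|ax+cv|=1$.
\end{example}

\begin{lemma}\label{l2}
Suppose that all contact instants of $(z,u)$ in $[t_0,t_1)$ are definite. Then $z$ is the only MSMM solution on $[t_0,t_1]$ with control $u$ and initial state $z(t_0)$.
\end{lemma}

\begin{proof}
Let $z'$ be another solution, and let $\tau$ be the supremum of the times up to which they agree. By \eqref{s2}, $z(\tau)=z'(\tau)$. Suppose that $\tau<t_1$. If $y(\tau)<0$, both solve the same ordinary differential equation just after $\tau$.

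If $y(\tau)=0$, then by right-continuity $g(z,u)$ and $g(z',u)$ have the same constant sign just after $\tau$. If it is negative, both solutions have $w<0$ and $y<0$, so they move freely. If it is positive, \eqref{A} gives $w\ge0$. Then both have $y=w=0$, and $\xi$, $\xi'$ solve the same ordinary differential equation. In every case the solutions agree beyond $\tau$, a contradiction.
\end{proof}

By Lemmas~\ref{l1} and~\ref{l2}, a definite process is approximable, with its own control.

\section{Approximation theorem}

\begin{theorem}\label{t1}
An MSMM process on $[0,T]$ without critical instants is approximable. In particular, it is a backlash solution.
\end{theorem}

Consequently, if some time-optimal MSMM process has no critical instants, then the minimal times over MSMM and backlash solutions are equal.

We shall approximate the process by definite ones. The first step concerns the normal coordinate alone. By the \emph{scalar problem} with force $\psi(t)$ we mean $\dot y=w$, $dw=\psi\,dt-d\nu$ with \eqref{s2} and $y(0)=w(0)=0$.

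\begin{lemma}\label{l3}
Let $(Y,W)$ solve the scalar problem on $[0,h]$ with force $\Psi\in L_\infty$, and let $\epsilon>0$. There exist a force $\psi$, a definite solution $(y,w)$ for this force, and a set $E$ with $|E|\le\epsilon$, such that $|y-Y|+|w-W|\le\epsilon$ on $[0,h]$ and, almost everywhere,
$$
|\psi-\Psi|\le\epsilon\ \text{ outside } E,\qquad |\psi|\le\epsilon\ \text{ on }E .
$$
\end{lemma}

\begin{proof}
On $Z=\{Y=0\}$ we have $W=0$, so $0=\dot W\le\Psi$ a.e.\ on $Z$. The complement of $Z$ consists of intervals with endpoints $a<b$ and $Y(a)=W(a)=0$. Fix a small $\kappa>0$. Keep finitely many of these intervals, so that the others have total length at most $\kappa$. On the discarded intervals $|Y|+|W|=O(\kappa)$. Outside the kept intervals put $y=w=0$ and $\psi=\Psi_++\kappa$.

Consider a kept interval and let $0<\sigma<(b-a)/3$. Define $e$ by $e(a)=\dot e(a)=0$ and
$$
\ddot e=\min\{\Psi,-\kappa\}-\Psi\ \text{ on }(a,a+\sigma),\qquad \ddot e=0\ \text{ on }(a+\sigma,b).
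$$
Then $e\le0$ and $|e|+|\dot e|=O(\sigma)$. Take a smooth function $0\le\chi\le1$, equal to $1$ on the first third of the interval and to $0$ on the last third. Put $y=Y+\chi e$, $w=\dot y$ and $\psi=\ddot y$. Then $y\le Y<0$ on $(a,b)$, and $y=Y$ near $b$. Moreover, $\psi=\min\{\Psi,-\kappa\}$ on $(a,a+\sigma)$ and $\psi=\Psi+O(\sigma)$ on $(a+\sigma,b)$.

We have obtained a solution for the force $\psi$. Each contact instant $t<h$ is followed by an interval on which $\psi\ge\kappa$ or by one on which $\psi\le-\kappa$. Let $E$ consist of the points outside the kept intervals where $\Psi<0$, and of the points of the intervals $(a,a+\sigma)$ where $\Psi>-\kappa$. On $E$ we have $|\psi|=\kappa$. It remains to take $\kappa$, and then $\sigma$, small enough.
\end{proof}

The force $\psi$ must now be produced by an admissible control, although the other coordinates react to every change of control. We make room for this by shrinking the normal motion.

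\begin{lemma}\label{l4}
Let $(\bar z,\bar u)$ be an MSMM process on $[0,T]$ with $\bar y(0)=0$ and $0\in{\rm int}\,G(\bar\xi(0))$. There is $h>0$ with the following property. If $\xi_j\to\bar\xi(0)$, then for large $j$ there are definite processes on $[0,h]$, starting at $(\xi_j,0,0)$, whose distance to $(\bar z,\bar u)$ tends to zero.
\end{lemma}

\begin{proof}
Choose $u_\pm\in U$, $c>0$ and a closed ball $B$ centered at $\bar z(0)$ such that $\pm g(z,u_\pm)\ge c$ on $B$. For $z\in B$ and $|\rho|\le c$, let $u^\circ(z,\rho)$ be the point of the segment $[u_-,u_+]$ at which $g(z,\cdot)=\rho$. This map is Lipschitz. Extend it to all $(z,\rho)$ by projecting onto $B\times[-c,c]$.

Let $h,\delta\in(0,1)$. The constants below do not depend on them. Put $\bar g=g(\bar z,\bar u)$ and apply Lemma~\ref{l3} on $[0,h]$ to $(Y,W,\Psi)=(1-\delta)(\bar y,\bar w,\bar g)$, with $\epsilon=\delta^2$. Let $\mu(t)=1-\delta$ outside $E$ and $\mu(t)=0$ on $E$. Then $r=\psi-\mu\bar g$ satisfies $|r|\le\delta^2$. For $z=(\xi,y(t),w(t))$ define
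$$
\rho=\frac{\mu\,(\bar g-g(z,\bar u))+r}{1-\mu},\qquad u=\mu\bar u+(1-\mu)u^\circ(z,\rho)\in U .
$$
If $z\in B$ and $|\rho|\le c$, then
\begin{equation}\label{force}
g(z,u)=\mu g(z,\bar u)+(1-\mu)\rho=\psi .
\end{equation}

Solve the equations for $\xi$ with this feedback and with $|\xi(0)-\bar\xi(0)|\le\delta^2$. By \eqref{A}, $|\bar z(t)-\bar z(0)|\le Ch$ on $[0,h]$. Therefore
$$
|y-\bar y|+|w-\bar w|\le Ch\delta+\delta^2,\qquad
\int_0^h|u-\bar u|\,dt\le C\int_0^h(1-\mu)\,dt\le C(h\delta+\delta^2).
$$
The Gronwall inequality gives $|z-\bar z|\le C(h\delta+\delta^2)$. Since $1-\mu\ge\delta$, it follows that $|\rho|\le C(h+\delta)$.

Fix $h$ so small that $z\in B$ and $|\rho|\le c$ on $[0,h]$ for all small $\delta$. By \eqref{force}, $(z,u)$ is a definite MSMM process, and its distance to $(\bar z,\bar u)$ is at most $C\delta$. Finally take $\delta=\delta_j\to0$ with $\delta_j^2\ge|\xi_j-\bar\xi(0)|$.
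\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $(\bar z,\bar u)$ be the process. Call $\tau\in[0,T]$ \emph{good} if its restriction to $[0,\tau]$ is a $d$-limit of definite processes starting at $z_0$. The instant $0$ is good. Let $t_0$ be the supremum of the good instants. There are $s_j\le t_0$ with $s_j\to t_0$, and definite processes $(z_j,u_j)$ on $[0,s_j]$, whose distance to $(\bar z,\bar u)$ tends to zero. Suppose that $t_0<T$. We shall find a good instant $t_1>t_0$.

\emph{Case 1: $\bar y(t_0)<0$, or $t_0$ is a definite contact instant.} Take $t_1$ close to $t_0$. Continue $z_j$ as an MSMM solution, with a constant control $u_*$ on $[s_j,t_0]$ and with $\bar u$ on $[t_0,t_1]$.

If $\bar y(t_0)<0$, then $u_*$ is arbitrary, and for large $j$ there are no contacts in $[s_j,t_1]$. Otherwise $g(\bar z(t_0),\bar u(t))$ has one sign and is bounded away from zero a.e.\ on $(t_0,t_1)$. We choose $u_*$ so that $g(\bar z(t_0),u_*)$ has the same sign. On $[s_j,t_1]$ the point $\xi_j(t)$ stays close to $\bar\xi(t_0)$, so all contact instants in $[s_j,t_1)$ are definite. The same holds for $\bar z$ on $[t_0,t_1)$.

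By Lemma~\ref{l1}, every limit point of $z_j$ is an MSMM solution with control $\bar u$. It agrees with $\bar z$ on $[0,t_0]$, and hence on $[0,t_1]$ by Lemma~\ref{l2}. So $t_1$ is good.

\emph{Case 2: $\bar y(t_0)=0$ and $0\in{\rm int}\,G(\bar\xi(t_0))$.} Continue $z_j$ after $s_j$ with a constant control $u_+$ such that $g(\bar z(t_0),u_+)>0$. As before, the contact instants near $t_0$ are definite. Every limit point agrees with $\bar z$ on $[0,t_0]$. After $t_0$ it stays on the constraint for some time, with a positive reaction. This would be impossible if, along a subsequence, $z_j$ had no contact in a fixed interval $[t_0,t_0+\epsilon]$. Hence there are $\sigma_j\ge t_0$ with $\sigma_j\to t_0$ and $y_j(\sigma_j)=w_j(\sigma_j)=0$. Moreover, $\xi_j(\sigma_j)\to\bar\xi(t_0)$.

Apply Lemma~\ref{l4} to $(\bar z,\bar u)(t_0+\cdot)$ and attach the resulting processes to $z_j$ at time $\sigma_j$. The system is autonomous and translations are continuous in $L_1$. So $t_1=t_0+h$ is good.

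Thus $t_0=T$. Each $(z_j,u_j)$ is approximable on $[0,s_j]$. Extend $u_j$ by $\bar u$ and use it in $(P_\gamma)$, with $j=j(\gamma)$ tending to infinity slowly enough. Since the functions $(\xi,y)$ are uniformly Lipschitz, the interval $[s_j,T]$ is negligible, and the theorem follows.
\end{proof}

The form of the reaction force was used only through Lemma~\ref{l1} and the uniform bounds. So Theorem~\ref{t1} holds for every approximation with these two properties.

\section{The case when the control enters the normal acceleration}

\begin{theorem}\label{t2}
Assume that $0\in{\rm int}\,U$ and $g_3(\xi,0)\ne0$ for all $\xi$. Fix $z_0$. For all $\lambda>0$ outside an at most countable set, every MSMM process with control set $\lambda U$, on every interval $[0,T]$, is approximable with controls in $\lambda U$. For these $\lambda$, MSMM and backlash solutions coincide.
\end{theorem}

\begin{proof}
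Every process can be continued, so it suffices to consider one integer $T$ at a time. Let $M_\lambda$ be the set of MSMM processes, and $G_\lambda$ the interval of accelerations, for the control set $\lambda U$. If $\lambda'<\lambda$, then $G_{\lambda'}\subset{\rm int}\,G_\lambda$. At a contact instant of a process in $M_{\lambda'}$, either $0\notin G_{\lambda'}$ and the instant is definite, or $0\in{\rm int}\,G_\lambda$. By Theorem~\ref{t1}, the process is approximable with controls in $\lambda U$.

Let $\{O_i\}$ be a countable base of the space of triples $(\xi,y,u)$ with the distance $d$. Put $\lambda_i=\inf\{\lambda:M_\lambda\cap O_i\ne\emptyset\}$. If $\lambda$ differs from all $\lambda_i$, then every $O_i$ that meets $M_\lambda$ also meets some $M_{\lambda'}$ with $\lambda'<\lambda$. So $M_\lambda$ lies in the closure of a set of approximable processes.
\end{proof}

This applies to Example~\ref{piston} with the bound $|u|\le\lambda$. For a given initial state and all but countably many $\lambda$, the two minimal times agree for every target.

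\section{Examples}

Both examples use the quadrant $Q=\{(y,w):y\ge0,\ w\ge0\}$. The force $\gamma y_+w_+$ vanishes outside it.

\begin{lemma}\label{l5}
Let $\dot y=w$ and $\dot w=g(t)-\gamma y_+w_+$. Suppose that $(y,w)$ belongs to $Q$ at some instant before $\tau$, but not at $\tau$. Let $s<\tau$ be the last instant at which it belongs to $Q$. Then $w(s)=0$, and at least one of the numbers
$$
I_0=\int_s^\tau g\,dt,\qquad I_1=\int_s^\tau(\tau-t)g\,dt
$$
is negative. In particular, $Q$ is invariant while $g\ge0$.
\end{lemma}

\begin{proof}
If $w(s)>0$, the trajectory would stay in $Q$ a little longer. The motion on $(s,\tau]$ is free, so $w(\tau)=I_0$ and $y(\tau)\ge I_1$.
\end{proof}

\subsection{A polynomial system}

\begin{theorem}\label{t3}
There exist a system \eqref{s1}--\eqref{s2} with polynomial $f$, $g$ and $g_3=0$, a ball $U_0$, and an MSMM process $(\bar z,\bar u)$ on an interval $[0,T]$, such that:

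(i) $\bar z(0)=0$, $\bar y(T)<0$, $\bar u(t)\in U_0$, and $t=0$ is the only critical instant;

(ii) for every compact convex $U\supset U_0$ there is $c>0$ such that
$$
|z(t)-\bar z(T)|\ge c
$$
for all $\gamma>0$, all processes of $(P_\gamma)$ starting at $0$, and all $t\ge0$.

In particular, no backlash solution reaches $\bar z(T)$.
\end{theorem}

The polynomials do not satisfy the linear growth condition. However, the trajectories are uniformly bounded on bounded intervals, so a cut-off restores the condition without changing them on a given interval.

We first build a self-similar force. On each interval $[2^k,2^{k+1}]$ it consists of a short pull, a much shorter pulse, and a long push. A rigid body that lands during the pulse is thrown as far as the next pulse. A soft constraint prevents this: either the pull has lifted the body clear before the pulse, or the constraint is too soft to react during the pulse.

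Put
$$
\alpha=2^{-13},\quad \eta=2^{-50},\quad K=\tfrac23,\quad a=1+\alpha,\quad a'=a+2\eta,\quad q=2-\eta .
$$
Define $\phi_0$ on $(0,\infty)$ by $\phi_0(2t)=2^{10}\phi_0(t)$ and
$$
\phi_0(t)=\left\{\begin{array}{cl}
-1,& 1\le t<a,\\
K/\eta,& a\le t<a+\eta,\\
-K/\eta,& a+\eta\le t<a',\\
1,& a'\le t<2 .
\end{array}\right.
$$

\begin{lemma}\label{l6}
Let $\|H-\phi_0\|_{L_1(0,q)}\le\eta$ and $H\ge0$ on $[3/2,q]$. Let $V\ge0$ be nondecreasing, and let $\gamma>0$. Suppose that $(y,w)$ solves
$$
\dot y=w,\qquad \dot w=H+V-\gamma y_+w_+
$$
and starts from $(0,0)$ at an instant $t_*\ge0$. If $(y,w)(s_0)\in Q$ for some $s_0\in[1-\eta,1]$, $s_0\ge t_*$, then $(y,w)(q)\in Q$.
\end{lemma}

\begin{proof}
Suppose not. Let $s\ge s_0$, $I_0$, $I_1$ be as in Lemma~\ref{l5}, with $g=H+V$ and $\tau=q$. We show that $I_0,I_1\ge0$. This is clear if $s\ge3/2$.

Let $s<3/2$ and $s\notin[a,a']$. We have $\phi_0>0$ on $[1-\eta,1)$. The whole pulse on $[a,a']$ contributes $0$ to $I_0$ and $K\eta$ to $I_1$. Hence
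$$
I_0\ge\tfrac12-\alpha-2\eta>0,\qquad I_1\ge\tfrac12(\tfrac12-\eta)^2-\alpha-\eta>0 .
$$

Now let $s\in[a,a']$. Put $p=\int_a^s\phi_0\,dt\in[0,K]$, $B=V(a')$ and $l=q-a'=1-\alpha-3\eta$. Since $\int_s^{a'}\phi_0\,dt=-p$, we get
$$
I_0\ge-p+(1+B)l-\eta,\qquad I_1\ge-pl+\tfrac12(1+B)l^2-2\eta .
$$
Both are positive if $\frac12(1+B)-p\ge\frac1{12}$. This holds when $B\ge1/2$. It remains to prove that $p\le5/12$ when $B<1/2$.

In that case $\int_0^1|\phi_0|\,dt<0.002$ gives
$$
\int_0^{a'}|g|\,dt\le0.002+\alpha+2K+\eta+a'/2<2 .
$$
By \eqref{A} and \eqref{B}, $|w|\le2$ and $\gamma y_+^2\le4$ on $[t_*,a']$. Since $y(s_0)\ge0$ and $y(s)\ge0$, we have $y(1)\ge-2\eta$ and $y(a)\ge-4\eta$. On $[1,a]$ we have $\ddot y\le-\frac12+|H-\phi_0|$. Therefore, at the midpoint of this interval,
$$
y(1+\alpha/2)\ge-3\eta+\alpha^2/16-\eta\ge2^{-31}.
$$
It follows that $\sqrt\gamma\le2^{32}$, and so $\gamma y_+w_+\le4\sqrt\gamma\le2^{34}$ on $[a,a']$. The total reaction on $[a,s]$ is thus at most $2^{35}\eta=2^{-15}$. By \eqref{A}, applied from $s_0$, we have $w(a)\ge-\alpha-\eta$. Hence
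$$
0=w(s)\ge-\alpha-\eta+(p-\eta)-2^{-15},
$$
and $p<5/12$.
\end{proof}

Put $\omega=2\pi/\ln2$, so that $2^{i\omega}=1$.

\begin{lemma}\label{l7}
There is a function $\phi(t)=t^{10}\,{\rm Re}\sum_{j=0}^{d}c_jt^{ij\omega}$, with $d\ge1$ and $c_j\in\mathbb C$, such that:

(a) $\|\phi-\phi_0\|_{L_1(0,q)}\le\eta/2$, and $\phi\ge1/2$ on $[3/2,q]$;

(b) for some $b\in(a+\eta,a')$ we have $\phi(b)<0$, and $Y_b(t)=\int_b^t(t-r)\phi(r)\,dr$ is negative on $(b,2b)$ and vanishes at $2b$.
\end{lemma}

\begin{proof}
First define $Y_b$ with $\phi_0$ in place of $\phi$, and put $k=K(a'-b)/\eta$. Let $J$ be the compact subinterval of $(a+\eta,a')$ on which $0.45\le k\le0.55$. For $b\in J$ we have $\dot Y_b=-k+t-a'$ on $[a',2]$. On $[2,2a]$ this velocity decreases by $2^{11}\alpha=1/4$. On $[2a,2b]$, an interval of length at most $4\eta$, it lies between $\dot Y_b(2a)$ and $2^{12}$. Consequently:
\begin{itemize}
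\item $\dot Y_b<0$ on $(b,5/4]$, $\ddot Y_b>0$ on $[5/4,7/4]$, and $\dot Y_b\ge0.19$ on $[7/4,2b]$;
\item $|Y_b(2b)-(\frac12-k)|<10^{-3}$, so $Y_b(2b)$ has opposite signs at the ends of $J$.
\end{itemize}

The function $t^{-10}\phi_0(t)$ is bounded, piecewise continuous and periodic in $\ln t$. Multiplying its Fej\'er means by $t^{10}$, we obtain functions $\phi$ of the required form. They converge to $\phi_0$ in $L_1(0,4)$, and uniformly on compact intervals of continuity of $\phi_0$.

For a mean of high order, (a) holds and $\phi<0$ on a fixed neighborhood of $J$. The signs listed above then persist, uniformly in $b\in J$. So $Y_b$ first decreases and then increases on $[b,2b]$. By continuity, $Y_b(2b)=0$ for some $b\in J$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
\emph{The system.} The tangential variables are complex positions $\zeta_1,\dots,\zeta_d$ and two real velocities $\theta$ and $V$. The positions belonging to $\theta$ and $V$ play no role. The equations are
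$$
\ddot\zeta_j=u_j\in\mathbb C,\qquad \dot\theta=1,\qquad \dot V=\mathcal E(\theta,\zeta,\dot\zeta),\qquad g=H+V,
$$
where
\begin{eqnarray*}
H&=&\theta^8\,{\rm Re}\Big(c_0\theta^2+\sum_{j=1}^dc_j\zeta_j\Big),\\
\mathcal E&=&\theta^4|\theta\dot\zeta_1-(2+i\omega)\zeta_1|^2+(|\zeta_1|^2-\theta^4)^2+\sum_{j=1}^{d-1}|\theta^2\zeta_{j+1}-\zeta_1\zeta_j|^2 .
\end{eqnarray*}
All initial values are zero. Thus $\theta=t$, and $V$ is nonnegative and nondecreasing. The functions $\zeta$, $H$, $V$ depend only on the control, and $|H(t)|\le Lt^{10}$ with $L=L(U)>0$. Moreover, $\mathcal E$ vanishes on an interval $[0,\tau]$ exactly when
\begin{equation}\label{spiral}
\zeta_j(t)=t^2(\kappa t^{i\omega})^j\ \text{ on this interval, for a constant }\kappa\text{ with }|\kappa|=1 .
\end{equation}

\emph{The rigid process.} Let $\bar\zeta$ be given by \eqref{spiral} with $\kappa=1$. Its second derivative $\bar u$ takes values in some ball $U_0$ centered at zero. Then $\bar V=0$ and $\bar g=\phi$. Put $\bar y(0)=0$ and
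$$
\bar y(t)=2^{12k}Y_b(2^{-k}t),\qquad 2^kb\le t\le2^{k+1}b,\quad k\in\mathbb Z .
$$
This is an MSMM solution. Its shocks occur at the instants $2^kb$, and their sizes are summable near zero. These instants are definite because $\phi(b)<0$. Choose $T\in(q,2)$ with $\phi>0$ on $[q,T]$. Since $b<T<2b$, we have $\bar y(T)<0$, and (i) holds.

\emph{Nodes.} Fix $U\supset U_0$. Given a control, call $\tau>0$ a \emph{node} if $\zeta_1(\tau)$ is a positive multiple of $q^{i\omega}$. For a node put $\varrho=\tau/q$ and, on $[0,q]$,
$$
\zeta^\tau(t)=\varrho^{-2}\zeta(\varrho t),\qquad H^\tau(t)=\varrho^{-10}H(\varrho t).
$$
The function $\zeta^\tau$ has zero initial data and its second derivative lies in $U$. So these functions form a precompact set in $C^1[0,q]$. By homogeneity,
$$
\int_0^q\mathcal E(t,\zeta^\tau,\dot\zeta^\tau)\,dt=\varrho^{-9}V(\tau).
$$
If $V(\tau)/\tau^9\to0$ along a sequence of controls and nodes, then every limit point of $\zeta^\tau$ has the form \eqref{spiral}. The definition of a node forces $\kappa=1$. Hence $\zeta^\tau\to\bar\zeta$ and $H^\tau\to\phi$ uniformly.

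The argument of $\bar\zeta_1$ is strictly increasing, and it passes through that of $q^{i\omega}$ at $t=q/2=1-\eta/2$. We conclude that there is $\delta=\delta(U)>0$ with the following property. If $\tau$ is a node and $V(\tau)\le\delta\tau^9$, then $H^\tau$ satisfies the assumptions of Lemma~\ref{l6}, and there is another node $\tau'\in\varrho\,[1-\eta,1]$. In particular, $\tau/3\le\tau'\le2\tau/3$.

The function $\varrho^{-12}y(\varrho t)$ solves the equation of Lemma~\ref{l6} with the data $H^\tau$, $\varrho^{-10}V(\varrho t)$ and $\gamma\varrho^{13}$. Therefore, for every $\gamma$ and every soft motion started from $(0,0)$ at an instant in $[0,\tau']$,
\begin{equation}\label{step}
(y,w)(\tau')\in Q\ \Longrightarrow\ (y,w)(\tau)\in Q .
\end{equation}

\emph{The soft motions are trapped.} Choose $\epsilon\in(0,\delta]$ so small that $300L(\epsilon/\delta)^{1/9}\le3^{-9}\delta$. We claim that for every process of $(P_\gamma)$,
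\begin{equation}\label{trap}
(y,w)(\tau_0)\in Q\quad\text{at every node }\tau_0\ge1\text{ with }V(\tau_0)\le\epsilon .
\end{equation}
Define $\tau_{k+1}=\tau_k'$ as long as $V(\tau_k)\le\delta\tau_k^9$.

If this never stops, then $\tau_k\to0$. By \eqref{step}, the motion started from $(0,0)$ at $\tau_k$ is in $Q$ at $\tau_0$. Let $k\to\infty$ with $\gamma$ fixed. Continuous dependence on the initial data gives \eqref{trap}.

Otherwise $\delta\tau_k^9<V(\tau_k)\le\epsilon$ for some first $k\ge1$. Put $\tau=\tau_{k-1}$, so that $\tau\le3(\epsilon/\delta)^{1/9}$. On $[2\tau/3,\tau]$ we have
$$
V\ge3^{-9}\delta\tau^9\ge100L\tau^{10}.
$$
So $g\ge99L\tau^{10}$ there, while $g\ge-L\tau^{10}$ on $[0,\tau]$. The integrals in Lemma~\ref{l5} are then positive for every $s\in[0,\tau)$. Since the motion starts in $Q$, it is in $Q$ at $\tau$. Now \eqref{step} gives \eqref{trap}.

\emph{Conclusion.} Suppose that (ii) fails. Then there are soft processes $z_l$ and instants $t_l$ with $z_l(t_l)\to\bar z(T)$. In particular, $t_l\to T$ and $V_l(t_l)\to0$. Extend the controls to $[0,2]$ if necessary. Every limit point of the corresponding functions $\zeta$ has the form \eqref{spiral} on $[0,T]$, and its value at $T$ forces $\kappa=1$.

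Hence for large $l$ there is a node close to $q$, at which $V_l\le\epsilon$, and the force is positive from this node up to $t_l$. By \eqref{trap} and Lemma~\ref{l5}, $y_l(t_l)\ge0$. This contradicts $\bar y(T)<0$. The last assertion of the theorem follows from Lemma~\ref{l1}.
\end{proof}

The example has two further consequences. First, take the control $\bar u$. For the point body $\ddot y=\phi(t)-N$, with the prescribed force $\phi\in C^9$, the solution $\bar y$ is not a limit of soft motions along any sequence of stiffnesses.

Second, for a piecewise constant control the force is a piecewise polynomial function of $t$. Just after any instant it is therefore negative or nonnegative, and the proof of Lemma~\ref{l2} shows that the MSMM solution is unique. This is a special case of Ballard's theorem. The solution is then a backlash solution, and so it stays a fixed distance away from $\bar z(T)$. Thus, in the rigid model itself, piecewise constant controls do not reach a dense subset of the reachable set.

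\subsection{A smooth motion without shocks}

In the next example both endpoints lie off the constraint, as in the time-optimal problem of \cite{PFS}.

\begin{theorem}\label{t4}
There exist a $C^\infty$ system \eqref{s1}--\eqref{s2} with $n=2$, $U=[-1,1]$ and $g_3\equiv1$, and a $C^\infty$ MSMM process $(\bar z,\bar u)$ on an interval $[0,T]$, with constant control, $\bar y(0)<0$ and $\bar y(T)<0$, such that
$$
|\xi(T)-\bar\xi(T)|\ge2^{-60}
$$
for every $\gamma\ge1$ and every process of $(P_\gamma)$ starting at $\bar z(0)$. In particular, $\lambda=1$ is exceptional in Theorem~\ref{t2}.
\end{theorem}

\begin{proof}
\emph{The system.} The two tangential velocities are called $\theta$ and $v$, and
$$
\dot\theta=1,\qquad \dot v=\rho(\theta)g+\rho'(\theta)w,\qquad g=\phi(\theta)+v-\rho(\theta)w+1+u .
$$
Here $\phi$ and $\rho\ge0$ are smooth functions with compact support, defined below. We use $\theta\in[-2,19/2]$ as time, with $v(-2)=0$ and $\rho=0$ for $\theta\le0$. The quantity $V=v-\rho w$ satisfies $dV=\rho\,d\nu$ in the rigid system and $\dot V=\rho\gamma y_+w_+$ in $(P_\gamma)$. So $V$ is nonnegative and nondecreasing, and $g\ge\phi+V$.

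Choose smooth functions $Y\le0$, $R\ge0$ and $\Pi\ge0$ on the real line as follows.
\begin{itemize}
\item $Y$ is supported in $[2,5]$ and is nonincreasing on $[2,3]$. Moreover, $Y(4)=0$, $Y(9/2)<0$, and $Y(s)\le-(4-s)^2$ on $[3,4]$.
\item $R$ is supported in $[2,9/2]$, and $R=1$ on $[3,4]$.
\item $\Pi$ is supported in $[0,2]$. With $M=\max|Y''|$, it satisfies $\int_0^{1/2}\Pi\,ds\ge60M$ and $\int_1^{3/2}\Pi\,ds\ge4$.
\end{itemize}
For $k\ge0$, \emph{stage} $k$ is the interval $\theta=2^{-k}(5+s)$, $0\le s\le5$. The stages cover $(0,10]$. With $A_k=2^{-k^2}$, put on stage $k$
$$
\phi=A_k(Y''+\Pi)(s),\qquad \rho=A_kR(s),\qquad \bar y=A_k4^{-k}Y(s).
$$
On $[-2,0]$ take a smooth $\bar y\le0$ with $\bar y(-2)<0$ and $\bar y=0$ on $[-1,0]$. There put $\phi=\bar y''+\pi$, where $\pi\ge0$ is smooth and supported in $[-1,0]$. Extend $\phi$ smoothly with compact support, and put $\rho=0$ for $\theta>10$. All these functions are flat at $\theta=0$.

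Since $R\Pi=0$, the function $\bar y$ and the control $\bar u=-1$ define a smooth MSMM process with $\bar V=0$. At the final time $\bar y<0$ and $\rho=0$, so $v=V$ there. We must therefore show that $V(19/2)\ge2^{-60}$ for every soft process.

Take $\pi$ large on $[-1,-1/2]$. Then a soft motion cannot stay outside $Q$ throughout $[-2,0]$, since it would move freely and end in $Q$. By Lemma~\ref{l5} it is in $Q$ at $\theta=0$.

On stage $k$ we use the time $s$, and measure $y$ and $w$ in the units $A_k4^{-k}$ and $A_k2^{-k}$. The stiffness becomes $\gamma_k=\gamma A_k8^{-k}$. The force is at least $Y''+\Pi+B_k$, where $B_k=V(5\cdot2^{-k})/A_k$. We consider only stages with $\gamma_k\ge1$.

\emph{The body penetrates the constraint.} The instant $\theta=0$ corresponds to $s=-5$, and the force is at least $-M$ on $[-5,0]$. By Lemma~\ref{l5} and the choice of $\Pi$, the motion is in $Q$ at $s=1$, and hence on $[1,2]$. There the derivative of $w+\gamma_ky^2/2$ is at least $\Pi$, so this quantity is at least $4$ on $[3/2,2]$. If $\gamma_ky^2(2)<1$, then $w\ge3$ on $[3/2,2]$ and $y(2)\ge3/2$, a contradiction. Thus $y(2)\ge\gamma_k^{-1/2}$.

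\emph{The tangency at $s=4$ produces a square root.} Put $e=y-Y$. On $[2,3]$, if $e'<0$ then $w<0$, there is no reaction, and $e''\ge0$. Since $e'(2)\ge0$, we get $e'\ge0$ on $[2,3]$, and $e(3)\ge\gamma_k^{-1/2}$.

Let $J_k$ be the total reaction on $[3,4]$. Let $4-l$ be the first instant of $[3,4]$ at which $y\ge0$. It exists, because free motion would give $y(4)=e(4)>0$. We have $e'\ge B_k(s-3)$ before this instant and $e'\ge B_k(s-3)-J_k$ after it. Hence
$$
y(4)\ge\gamma_k^{-1/2}+B_k/2-J_kl,\qquad y(4)-y(4-l)\ge l^2-J_kl .
$$
Put $D_k=\min\{1,\gamma_k^{-1/2}+B_k/2\}$. Either $y(4-l)=0$ or $l=1$. In both cases
$$
y(4)-y(4-l)\ge\max\{D_k,l^2\}-J_kl\ge\tfrac12D_k-\tfrac12J_k^2 .
$$
If $J_k^2<D_k/2$, this difference is at least $D_k/4$, and then
$$
J_k\ge\frac{\gamma_k}2\big(y^2(4)-y^2(4-l)\big)\ge\frac{\gamma_kD_k^2}{32}\ge\frac1{32}.
$$
So in all cases $J_k\ge\sqrt{D_k}/32$.

\emph{Iteration.} During stage $k$ the variable $V$ grows by at least $A_k^22^{-k}J_k$. For $k\ge1$ this gives $B_{k-1}/2\ge2^{-k^2-3k}J_k$, whence
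$$
D_{k-1}\ge2^{-9k^2}\sqrt{D_k}.
$$
Let $N\ge0$ be the largest index with $\gamma_N\ge1$. Then $\gamma_N<2^{2N+4}$, so $D_N\ge2^{-N-2}$. Therefore
$$
\log_2D_0\ge-9\sum_{k\ge1}2^{1-k}k^2-2^{-N}(N+2)\ge-110 .
$$
Finally, $V(19/2)\ge J_0\ge2^{-60}$.
\end{proof}

At $\theta=0$ we have $G=[0,2]$ in this example, while $G=\{0\}$ at the critical instant of Theorem~\ref{t3}. We do not know whether a process can be lost when $\min G<0=\max G$ at all its critical instants. Nor do we know whether exceptional values in Theorem~\ref{t2} can occur for analytic systems.

\end{document}
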